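\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}

\title{Three Regimes, One Average:\\ A Short Proof of the Kernel Overfitting Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The harm that kernel regression suffers from fitting noisy labels depends on the spectrum of the kernel.
Working with the standard closed-form estimate of the test risk, \citet{mallinar} proved a trichotomy: a positive ridge or a barely summable spectrum is \emph{benign}, a powerlaw spectrum $i^{-\alpha}$ is \emph{tempered} with limiting risk exactly $\alpha$ times the noise variance, and sufficiently fast decay is \emph{catastrophic}.
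We give a short, self-contained proof of the whole theorem.
One summation by parts shows that, without a ridge, the factor multiplying the noise is essentially a weighted average of the numbers $i(\lambda_i/\lambda_{i+1}-1)$ from Raabe's convergence test.
For the three kinds of spectrum these numbers tend to $1$, $\alpha$ and $\infty$.
The proof uses no integrals, and it never needs the decay rate of the implicit regularization constant in the risk estimate.
\end{abstract}

\section{Introduction}

A learning method that fits noisy labels exactly may pay nothing for it in the large-sample limit, or pay a finite price, or fail without bound.
\citet{mallinar} organized these outcomes into a taxonomy of \emph{benign}, \emph{tempered} and \emph{catastrophic} overfitting.
Their main theorem places kernel regression (KR) in this taxonomy according to its ridge parameter and its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

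The theorem concerns a risk estimate that depends on the sample size $n$ through a constant $\kappa$, which is defined by an implicit equation.
The natural approach is to solve that equation approximately and substitute the result.
Since $\kappa$ behaves very differently in the three regimes, this leads to a separate analysis for each.
For powerlaws, the analysis passes through two integrals with trigonometric values, which then cancel to leave the exponent $\alpha$.
A footnote of \citet{mallinar} takes this cancellation as a sign that an easier derivation exists.

We give such a derivation, and it covers the other two regimes as well.
The risk depends on the spectrum mainly through a \emph{ratio} of two sums.
After one of them is summed by parts, the two can be compared term by term, and $\kappa$ cancels from the comparison.

\subsection{Summary of Contributions}

Section~\ref{sec:prelims} recalls the risk estimate and the three regimes.
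Section~\ref{sec:kernel} states the trichotomy (Theorem~\ref{thm:main}) and the one lemma behind our proof (Lemma~\ref{lem:avg}).
Given the lemma, each ridgeless clause is a one-line computation of $\lambda_i/\lambda_{i+1}$.
The clause with a ridge is one application of dominated convergence.
Sections~\ref{sec:limits} and~\ref{sec:conclusion} discuss the scope of the result.

The complete proof is in Appendix~\ref{app:proof} and uses only elementary facts about series.
Appendix~\ref{app:extra}, which that proof does not need, derives three by-products, among them an explicit finite-$n$ form of the powerlaw clause.

\subsection{Relation to Prior Work}

The original proof of \citet{mallinar} imports an upper and a lower bound on $\kappa$ from \citet{simon} and then makes four separate arguments.
With a ridge, it splits the spectrum at a small multiple of $n$.
For the barely summable spectrum, whose benignness goes back to \citet{bartlett}, it bootstraps a sharper lower bound on $\kappa$ and splits at $n/\log\log n$.
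For powerlaws, it finds $\kappa$ asymptotically and evaluates two Beta-type integrals.
For fast decay, it splits at $(1\pm\gamma)n$ and uses both imported bounds.
We keep two elementary steps from that proof: discarding the contribution of the target function, and the first equality in Equation~\eqref{eq:second} below.

The closest later work is that of \citet{zhou}.
From several nonasymptotic upper and lower bounds, they classify ridgeless overfitting by the limit of $k/r_k$, where $r_k=\sum_{i>k}\lambda_i/\lambda_{k+1}$ is the effective rank.
Their criterion covers more spectra than the original theorem.
In the tempered case, however, it does not identify the limit, so it does not give the value $\alpha\sigma^2$.
\citet{chengmontanari} obtain sharp constants for regularly varying spectra.
They compute with Beta integrals and treat the borderline exponent $1$ as a separate case.
That paper, like \citet{chenglucchi} and \citet{cheng26}, mainly addresses the harder problem of controlling the true risk under assumptions on the features.

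Our tools are classical.
Raabe's test, Abel's summation by parts and Toeplitz's argument on weighted averages can all be found in \citet{knopp}.
The link between Raabe-type ratios and regular variation is due to \citet{galambos} and \citet{bojanic}, and it suggested Proposition~\ref{prop:extra}(b).
Our contribution is the observation that the ridgeless risk estimate averages Raabe's ratios, which we have not seen in earlier work.

\section{The Risk Estimate and Its Three Regimes}
\label{sec:prelims}

\subsection{Definitions}

Consider KR on $n$ samples with a fixed ridge parameter $\delta\ge0$ and label noise of variance $\sigma^2>0$.
Let $\lambda_i$ be the eigenvalues of the kernel and $v_i$ the coefficients of the target function in the eigenbasis.
The closed-form estimate of the test mean squared error \citep{bordelon,canatar,jacot,simon} is
\begin{equation}\label{eq:risk}
\cE_n=\cC_n\Big(\sum_i(1-\cL_i)^2v_i^2+\sigma^2\Big),
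\qquad
\cC_n=\frac{n}{n-\sum_i\cL_i^2},
\qquad
\cL_i=\frac{\lambda_i}{\lambda_i+\kappa},
\end{equation}
where $\kappa>0$ solves
\begin{equation}\label{eq:kappa}
\sum_i\cL_i+\frac{\delta}{\kappa}=n.
\end{equation}
Both $\kappa$ and the \emph{learnabilities} $\cL_i$ depend on $n$.
The \emph{overfitting coefficient} $\cC_n$ is written $\cE_0$ by \citet{mallinar}.
Sums run over $i\ge1$ unless marked otherwise, and logarithms are natural.

\subsection{The Regimes}

The Bayes-optimal risk is $\sigma^2$.
Fitting is called benign when $\cE_n\to\sigma^2$, tempered when $\cE_n$ tends to a larger finite limit, and catastrophic when $\cE_n\to\infty$.

\section{The Trichotomy for Kernel Regression}
\label{sec:kernel}

Throughout, the eigenvalues are positive, nonincreasing and summable, and the target coefficients are square-summable.
Appendix~\ref{app:proof} records this as Assumption~\ref{ass} and matches it with the original hypotheses.

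\begin{theorem}[KR trichotomy; \citealp{mallinar}]\label{thm:main}
Let Assumption~\ref{ass} hold and let $\sigma^2>0$. Then, as $n\to\infty$:
\begin{enumerate}
\item[(a)] $\cE_n\to\sigma^2$ if $\delta>0$, or if $\lambda_i=i^{-1}\log^{-\alpha}i$ with $\alpha>1$;\footnote{This formula is undefined at $i=1$. We impose it for $i\ge2$ and allow any $\lambda_1\ge\lambda_2$.}
\item[(b)] $\cE_n\to\alpha\sigma^2$ if $\delta=0$ and $\lambda_i=i^{-\alpha}$ with $\alpha>1$;
\item[(c)] $\cE_n\to\infty$ if $\delta=0$ and $\dfrac{\lambda_i}{\lambda_{i+1}}\ge\dfrac{i^{-\log i}}{(i+1)^{-\log(i+1)}}$ for every $i$, as holds for $\lambda_i=i^{-\log i}$.
\end{enumerate}
\end{theorem}

Our proof looks at a spectrum through its \emph{local exponents}
\[
a_i=i\Big(\frac{\lambda_i}{\lambda_{i+1}}-1\Big)\ge0 .
\]
These are the ratios of Raabe's test. They do not depend on $n$.

\begin{lemma}[Averaging]\label{lem:avg}
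Let Assumption~\ref{ass} hold and let $\delta=0$. If $a_i\to a\in(0,\infty]$, then $\cC_n\to a$.
\end{lemma}

Both statements are proved in Appendix~\ref{app:proof}.
The lemma comes from the exact formula
\[
\cC_n=\frac{\sum_i a_iw_i}{\sum_i w_i+\theta},
\qquad\text{where}\quad w_i=(1-\cL_i)\cL_{i+1}\quad\text{and}\quad 0\le\theta\le1 .
\]
The numerator equals $n$ and each weight is at most $1$, so neither $\theta$ nor any fixed finite set of modes affects the limit.
The target function also drops out in the limit, and the ridgeless clauses reduce to Table~\ref{tab}.

\begin{table}[h]
\centering
\begin{tabular}{llcl}
\toprule
Spectrum $\lambda_i$ & Local exponent $a_i$ & $\lim\cE_n$ & Regime\\
\midrule
$i^{-1}\log^{-\alpha}i$ & $1+O(1/\log i)$ & $\sigma^2$ & Benign\\
$i^{-\alpha}$ & $\alpha+O(1/i)$ & $\alpha\sigma^2$ & Tempered\\
as in clause (c) & at least $\log i$ & $\infty$ & Catastrophic\\
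\bottomrule
\end{tabular}
\caption{\textbf{The limiting ridgeless risk is $\sigma^2$ times the limiting local exponent.}}
\label{tab}
\end{table}

The argument has further consequences for ridgeless KR, proved in Appendix~\ref{app:extra}:
\begin{itemize}
\item For an exact powerlaw, $|1/\cC_n-1/\alpha|\le1/n$ at \emph{every} sample size.
\item The limit $\alpha\sigma^2$ needs only $\lambda_i\sim c\,i^{-\alpha}$ with $c>0$, so repeated eigenvalues are allowed.
\item In the tempered case of \citet{zhou}, the limit of $\cC_n$ is exactly $1+\lim_k k/r_k$.
\end{itemize}

\section{Limitations}
\label{sec:limits}

Here, as in the original paper, Theorem~\ref{thm:main} is a statement about the estimate $\cE_n$.
Whether $\cE_n$ tracks the true risk of a particular kernel is a separate question, which we do not address.
Also, convergence of the local exponents is sufficient for $\cC_n$ to converge but is not necessary.
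For irregular spectra, or spectra that change with $n$, the effective-rank bounds of \citet{zhou} apply where Lemma~\ref{lem:avg} does not.

\section{Conclusion}
\label{sec:conclusion}

The three ridgeless clauses of the trichotomy are the cases $a=1$, $1<a<\infty$ and $a=\infty$ of a single statement: the overfitting coefficient inherits the limit $a$ of the local exponents.
This also explains the constant in the tempered clause.
A powerlaw has local exponent close to $\alpha$ all along its tail, so the average is close to $\alpha$ wherever in the tail $\kappa$ puts the weights.

\appendix

\section{Proof of Theorem~\ref{thm:main}: The Trichotomy by Averaging}
\label{app:proof}

\begin{assumption}\label{ass}
We have $\lambda_1\ge\lambda_2\ge\cdots>0$, $\ \sum_i\lambda_i<\infty$, and $\sum_iv_i^2<\infty$.
\end{assumption}

This covers every case allowed by \citet{mallinar}.
They take a summable spectrum in descending order with infinitely many nonzero terms, and a square-summable target.
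Their remaining condition forces $v_i=0$ whenever $\lambda_i=0$.
Such modes contribute nothing to \eqref{eq:risk} or \eqref{eq:kappa}, so we omit them.

All quantities are well defined.
The left side of \eqref{eq:kappa} decreases continuously and strictly from $\infty$ to $0$ as $\kappa$ runs over $(0,\infty)$, so there is exactly one solution.
Since $0<\cL_i<1$, we have $\sum_i\cL_i^2<\sum_i\cL_i\le n$.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:avg}}]
Put $w_i=(1-\cL_i)\cL_{i+1}\in(0,1)$. Then
\begin{equation}\label{eq:step}
\cL_i-\cL_{i+1}
=\frac{\kappa\,(\lambda_i-\lambda_{i+1})}{(\lambda_i+\kappa)(\lambda_{i+1}+\kappa)}
=\frac{a_iw_i}{i}.
\end{equation}
For fixed $n$, the $\cL_i$ decrease to $0$, and they sum to $n$ because $\delta=0$.
Exchanging two sums of nonnegative terms gives
\begin{equation}\label{eq:first}
\sum_ia_iw_i=\sum_i i\,(\cL_i-\cL_{i+1})=\sum_j\sum_{i\ge j}(\cL_i-\cL_{i+1})=\sum_j\cL_j=n.
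\end{equation}
Next, since $n/\cC_n=n-\sum_i\cL_i^2$,
\begin{equation}\label{eq:second}
\frac{n}{\cC_n}=\sum_i(1-\cL_i)\cL_i=\sum_iw_i+\theta,
\qquad\text{where}\quad
\theta=\sum_i(1-\cL_i)(\cL_i-\cL_{i+1}).
\end{equation}
Here $0\le\theta\le\sum_i(\cL_i-\cL_{i+1})=\cL_1\le1$.

Now fix $\varepsilon>0$, and read $1/a$ as $0$ if $a=\infty$.
Since $1/a_i\to1/a$, there is an $m$, independent of $n$, such that $|1-a_i/a|\le\varepsilon a_i$ for all $i>m$.
By \eqref{eq:first} and \eqref{eq:second},
\[
\Big|\frac1{\cC_n}-\frac1a\Big|
=\frac1n\,\Big|\theta+\sum_i\Big(1-\frac{a_i}{a}\Big)w_i\Big|
\le\frac1n\Big(1+\sum_{i\le m}\Big|1-\frac{a_i}{a}\Big|\Big)+\frac{\varepsilon}{n}\sum_{i>m}a_iw_i .
\]
The first term on the right is a constant divided by $n$, and the second is at most $\varepsilon$ by \eqref{eq:first}.
Hence $1/\cC_n\to1/a$, and since $\cC_n>0$ this gives $\cC_n\to a$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
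Since $\cL_i\le\lambda_i/\kappa$, Equation~\eqref{eq:kappa} gives $n\kappa\le\delta+\sum_i\lambda_i$.
Thus $\kappa\to0$, and $\cL_i\to1$ for each fixed $i$.
By dominated convergence, with dominating sequence $v_i^2$, we get $\sum_i(1-\cL_i)^2v_i^2\to0$.
Therefore $\cE_n/\cC_n\to\sigma^2>0$, and it remains to find the limit of $\cC_n$.

\medskip\noindent
\textit{\textbf{Clause (a):} a positive ridge.}
Equation~\eqref{eq:kappa} gives $\delta/\kappa\le n$, so $\cL_i^2\le\cL_i\le\min(1,n\lambda_i/\delta)$. Hence
\[
0\le1-\frac1{\cC_n}=\frac1n\sum_i\cL_i^2\le\sum_i\min\Big(\frac1n,\frac{\lambda_i}{\delta}\Big)\longrightarrow0
\]
by dominated convergence, with dominating sequence $\lambda_i/\delta$.
So $\cC_n\to1$.

\medskip
In the remaining cases we may take $\delta=0$, so by Lemma~\ref{lem:avg} it is enough to find the limit of $a_i$.

\medskip\noindent
\textit{\textbf{Clause (a$'$):} $\lambda_i=i^{-1}\log^{-\alpha}i$.}
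We have
\[
\frac{\lambda_i}{\lambda_{i+1}}
=\Big(1+\frac1i\Big)\Big(1+\frac{\log(1+1/i)}{\log i}\Big)^{\alpha}
=1+\frac1i+O\Big(\frac1{i\log i}\Big),
\qquad\text{so}\quad a_i\to1 .
\]

\noindent
\textit{\textbf{Clause (b):} $\lambda_i=i^{-\alpha}$.}
We have $a_i=i\big((1+1/i)^\alpha-1\big)\to\alpha$.

\medskip\noindent
\textit{\textbf{Clause (c):} fast decay.}
Using $x-1\ge\log x$, then the hypothesis, and then $\log(1+1/i)\ge1/(2i)$,
\[
a_i\ge i\log\frac{\lambda_i}{\lambda_{i+1}}
\ge i\big(\log^2(i+1)-\log^2i\big)
\ge2i\log\Big(1+\frac1i\Big)\log i
\ge\log i\longrightarrow\infty. \qedhere
\]
\end{proof}

\paragraph{Remarks on the method.}
Equations~\eqref{eq:step} and \eqref{eq:first} have a familiar continuous counterpart.
The function $L(x)=1/(1+\kappa x^\alpha)$ satisfies $-xL'=\alpha L(1-L)$, so integration by parts gives $\int_0^\infty L=\alpha\int_0^\infty L(1-L)$ for every $\kappa>0$ and $\alpha>1$.
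This is the usual recurrence for the Beta function, and it accounts for the cancellation in the original proof.
Working directly with the sums removes the need to compare them with integrals, and letting the exponent vary with $i$ brings in the other two regimes.

\section{Further Results on Powerlaw Spectra}
\label{app:extra}

\begin{proposition}\label{prop:extra}
Let Assumption~\ref{ass} hold and let $\delta=0$.
\begin{enumerate}
\item[(a)] If $\lambda_i=i^{-\alpha}$ with $\alpha>1$, then $|1/\cC_n-1/\alpha|\le1/n$ for all $n\ge1$.
\item[(b)] Let $(\mu_i)$ be positive, nonincreasing and summable, with local exponents tending to $a\in(0,\infty]$. If $\lambda_i/\mu_i\to c\in(0,\infty)$, then $\cC_n\to a$.
\item[(c)] If $k/r_k\to c\in(0,\infty)$, where $r_k=\sum_{i>k}\lambda_i/\lambda_{k+1}$, then $\cC_n\to1+c$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{\textbf{Clause (a).}}
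By convexity, $(1+1/i)^{\alpha}\ge1+\alpha/i$ and $(1+1/i)^{-\alpha}\ge1-\alpha/i$.
Since $(1+1/i)^\alpha=1+a_i/i$, these inequalities say that
\[
\alpha\le a_i\le\alpha\,(1+a_i/i).
\]
Multiply by $w_i/\alpha$ and sum over $i$.
By \eqref{eq:step} and \eqref{eq:first}, this gives $\sum_iw_i\le n/\alpha\le\sum_iw_i+1$.
By \eqref{eq:second}, $n/\cC_n$ lies in the same interval of length $1$.

\medskip\noindent
\textit{\textbf{Clause (b).}}
Rescaling $(\mu_i)$ leaves its local exponents unchanged, so assume $c=1$.
Keep the $\kappa$ determined by $(\lambda_i)$ and $n$, and put $M_i=\mu_i/(\mu_i+\kappa)$ and $n'=\sum_iM_i$.
The ratio $M_i/\cL_i$ lies between $1$ and $\mu_i/\lambda_i$.
So for each $\varepsilon>0$ there is an $m$, independent of $n$, with $|M_i-\cL_i|\le\varepsilon\cL_i$ for all $i>m$.
Then $\sum_i|M_i-\cL_i|\le m+\varepsilon n$, and hence this sum is $o(n)$.
Because $|M_i^2-\cL_i^2|\le2|M_i-\cL_i|$, it follows that
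\[
n'=n+o(n)\qquad\text{and}\qquad\sum_iM_i^2=\sum_i\cL_i^2+o(n).
\]
The proof of Lemma~\ref{lem:avg} does not require the sample size to be an integer.
Applied to $(\mu_i)$ at sample size $n'$, it gives $\frac1{n'}\sum_iM_i^2\to1-1/a$.
Therefore $1/\cC_n=1-\frac1n\sum_i\cL_i^2\to1/a$.

\medskip\noindent
\textit{\textbf{Clause (c).}}
Let $\mu_i=\frac1i\sum_{j\ge i}\lambda_j$, which is positive and decreasing.
We have $\lambda_i/\mu_i=i/r_{i-1}\to c$, so $(\mu_i)$ is summable. Moreover
\[
\frac{\mu_i}{\mu_{i+1}}=\Big(1+\frac1i\Big)\Big(1-\frac1{r_{i-1}}\Big)^{-1}=1+\frac{1+c}{i}+o\Big(\frac1i\Big),
\]
so clause (b) applies with $a=1+c$.
\end{proof}

\end{document}
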